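\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\ext}{ext}
\newcommand{\linear}[1]{\textsc{Linear-}$#1$\textsc{-RL}}
\newcommand{\Prune}{\textsc{Prune}}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\Value}{\textsc{Value}}

\title{Quasi-Polynomial Time Reinforcement Learning with\\ Linear Optimal Values and Few Noisy Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
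\maketitle

\begin{abstract}
How much noise does it take to make reinforcement learning hard? When the optimal value functions are linear in $d$ known features and the environment is deterministic, an optimal policy can be found in polynomial time. With noisy rewards, the same problem needs exponential time under the Randomized Exponential Time Hypothesis \cite{KLL23}. The hard instances, however, have exponentially many noisy rewards, while the polynomial time guarantee does not allow even one.

We show that hardness requires widespread noise. If at most $K$ state-action pairs are noisy, then a near-optimal policy can be found in time $(Kd)^{O(\log^2 d)}$ times a polynomial in the horizon and the number of actions. For noisy rewards and constant $K$, the time is polynomial. The algorithm is not told where the noise is, and it needs no suboptimality gap and no norm bounds. The quasi-polynomial bound extends to noisy transitions. The main tool is a data structure, modeled on rank-halving protocols from communication complexity, that discards partial trajectories safely without learning which of them is best. We also show that time $K^{\Omega(1)}$ is necessary under the same hypothesis, so the exponent of $K$ is correct up to a factor of $O(\log^2 d)$.
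\end{abstract}

\tableofcontents

\section{Introduction}

Function approximation is meant to make reinforcement learning (RL) possible when the states are too many to list. One of the weakest assumptions under which this can be hoped for is that the optimal value functions $Q^*$ and $V^*$ are linear in $d$ known features. The statistical side of this assumption has been studied in depth. Polynomially many samples suffice if the features can be preprocessed globally \cite{DKL21} or if the number of actions is constant \cite{WAJ21,WSG22}. Without either condition, exponentially many may be needed \cite{WAS21,WSG22}.

The computational side is governed by noise. If transitions and rewards are both deterministic, then the problem can be solved in polynomial time \cite{WV17}. Kane, Liu, Lovett and Mahajan \cite{KLLM22} showed that random rewards rule this out unless $\mathrm{NP}=\mathrm{RP}$. With Szepesv\'ari and Weisz \cite{KLL23}, they later obtained a conditional lower bound that is exponential in a power of the dimension and the horizon.

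These results describe two extremes. The algorithm of \cite{WV17} assumes that no reward is noisy, and the MDP of \cite{KLL23} tosses a coin at each of exponentially many leaves. Many environments lie in between. A deterministic puzzle may have a huge number of positions but only a few endings, each with a random payoff. A maze may have a few rewarding cells at unknown places. Are such problems easy or hard?

The answer is unclear even for a single noisy reward. Samples reveal only the first few bits of its mean, while the optimal actions at exponentially many states may depend on the later bits. Replacing the mean by an estimate destroys exact linearity, and errors in linearity can be amplified at every level of the horizon \cite{DKWY20}. To our knowledge, nothing better than the general $\exp(\tilde O(\min(d,\sqrt H)))$ time bound for horizon $H$ \cite[Appendix B]{KLL23} was known in this case.

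\section{Our Contributions}

We give upper and lower bounds on the running time in terms of the number of noisy state-action pairs. We first fix the model.

\subsection{Preliminaries}

\paragraph{Markov Decision Process (MDP).}
An MDP with horizon $H$ has $k$ actions, disjoint finite levels of states $\Scal_0,\dots,\Scal_{H-1}$, a start state $s_0\in\Scal_0$ and an end state $\bot$. Taking action $a$ at $s\in\Scal_h$ produces a random \emph{outcome} $(r,s')$, made of a reward $r\in[0,1]$ and a next state $s'\in\Scal_{h+1}\cup\{\bot\}$. The optimal value functions take values in $[0,H]$ and are determined by
\[
V^*(\bot)=0,\qquad Q^*(s,a)=\mathbb E\,[\,r+V^*(s')\,],\qquad V^*(s)=\max_a Q^*(s,a).
\]
Given features $\psi(s),\psi(s,a)\in\R^d$, we call $V^*$ \emph{linear} if $V^*(s)=\langle\theta,\psi(s)\rangle$ for all $s$, and $Q^*$ \emph{linear} if $Q^*(s,a)=\langle\theta,\psi(s,a)\rangle$ for all $s,a$. The vector $\theta$ is unknown. We set $\psi(\bot)=0$.

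\begin{definition}[Noisy Pair]
A state-action pair is \emph{noisy} if the distribution of its outcome is not a point mass.
\end{definition}

\paragraph{Computational Problems.}
We study the problem of \cite{KLLM22,KLL23} with one more parameter. Throughout, $K\ge1$ and $d\ge 2$, and logarithms are in base two.

\begin{center}
\begin{minipage}{0.92\textwidth}
\hrulefill\\[4pt]
\textbf{Complexity problem}\quad \linear{k} with $K$ noisy rewards\\[3pt]
\begin{tabular}{@{}p{0.1\linewidth}@{}p{0.89\linewidth}}
\textit{Oracle:} & An MDP with $k$ actions, horizon $H$, deterministic transitions and at most $K$ noisy pairs, whose $Q^*$ and $V^*$ are linear in $d$ features.\\
\textit{Goal:} & Output a sequence of actions whose expected total reward exceeds $V^*(s_0)-1/8$.
\end{tabular}\\[4pt]
\mbox{}\hrulefill
\end{minipage}
\end{center}

An algorithm knows $k,H,d$ and $K$. It can ask for features and for independent samples of outcomes. Our algorithms do so only at states they have already seen, and our lower bound holds even if every state can be queried. We count arithmetic operations. The algorithms only add and average rewards, solve matching problems, and solve linear systems whose entries are short sums of inputs. For rational inputs, the bit complexity is therefore polynomial in the operation count and the bit length of the inputs.

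\subsection{Quasi-polynomial upper bound for few noisy rewards}

Our main result is the following.

\begin{theorem}[Few noisy rewards]\label{thm:main}
\linear{k} with $K$ noisy rewards can be solved with probability at least $9/10$ in time
\[
\poly(k,H)\cdot (Kd)^{O(\min(K,\ \log^2 d))}.
\]
\end{theorem}

The time is polynomial for constant $K$, and quasi-polynomial as long as $K$ is quasi-polynomial. The number of states is unrestricted, and the deterministic rewards are arbitrary. In particular, the theorem covers sparse rewards, where only $K$ pairs at unknown locations pay anything.

The theorem also explains a feature of the known lower bounds. Any family of instances with $k,H\le\poly(d)$ that requires time $\exp(d^{\Omega(1)})$ must contain $\exp(d^{\Omega(1)})$ noisy rewards. Since the dependence on $k$ is polynomial, the same is true of query lower bounds with many actions, such as that of \cite{WSG22}.

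The quasi-polynomial algorithm also handles random transitions. If the noisy pairs are marked, then it needs only one of the two value functions to be linear.

\begin{theorem}[Few noisy rewards and transitions]\label{thm:planner}
Suppose that an MDP has at most $K$ noisy pairs, and that either
\begin{enumerate}
\item[(a)] $Q^*$ and $V^*$ are both linear, or
\item[(b)] one of $Q^*$ and $V^*$ is linear, and the oracle reports whether a queried pair is noisy.
\end{enumerate}
Let $\eps,\delta\in(0,1/2)$. There is an algorithm that receives an arbitrary adaptive sequence of pairs $(s,a)$ and, with probability at least $1-\delta$, answers all of them with a number within $\eps$ of $Q^*(s,a)$. Each answer takes time $\poly(k,H,1/\eps,\log(1/\delta))\cdot(Kd)^{O(\log^2d)}$.
\end{theorem}

Next we show that a power of $K$ cannot be avoided, under the hypothesis used in \cite{KLL23}.

\begin{definition}[Randomized Exponential Time Hypothesis, rETH \cite{DHM14}]
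For some $c_0>0$, satisfiability of 3-CNF formulas with $v$ variables and $O(v)$ clauses cannot be decided in randomized time $2^{c_0v}$ with error probability $1/3$.
\end{definition}

\begin{theorem}[Lower bound]\label{thm:lower}
Under rETH there is a constant $c>0$ such that no algorithm solves \linear{3} with $K$ noisy rewards in time $K^c\poly(d,H)$ with probability $9/10$. This holds even if $d,H=O(\log^2K)$ and the noisy pairs are exactly those of the last level.
\end{theorem}

In these instances a trajectory meets at most one noisy reward, and in a variant of them all noisy rewards have the same distribution. So $K$ cannot be replaced in Theorem~\ref{thm:main} by the number of noisy steps per episode, or by the number of distinct noise distributions.

Two questions remain open. The first is whether time $\poly(K,d,k,H)$ is achievable: our bounds place the exponent of $K$ between a constant and $O(\log^2 d)$. The second is whether the marks in Theorem~\ref{thm:planner}(b) can be dispensed with.

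\paragraph{Related Work.}
The closest algorithms are those of Wen and Van Roy \cite{WV17}, for $K=0$, and of Du, Lee, Mahajan and Wang \cite{DLMW20}. The latter allows noisy rewards, at a cost polynomial in the inverse of the suboptimality gap. A gap is also assumed in \cite{DLWZ19}, together with a low variance condition. In our setting the gap can be arbitrarily small. From \cite{DLWZ19,DLMW20} we take the idea of making a recursive call only when the data collected so far does not cover the current feature vector.

Efficient algorithms that tolerate noise everywhere rely on stronger structure. Examples are linear MDPs \cite{JYWJ20}, linear Bellman completeness \cite{WSKS24,MRO26,LBC26}, and linearity of $Q^\pi$ for all policies $\pi$ \cite{KZW26}. Corruption-robust RL \cite{LSSS21} bounds the number of corrupted episodes, whereas a noisy pair may occur in every episode.

Our halving argument follows the protocols of Yannakakis \cite{Yan91} and of Lov\'asz and Saks \cite{LS93}; see also \cite{NW95}. Claim~\ref{clm:exchange} is the standard exchange argument for assignment problems, and it can be read as a centerpoint theorem in max-plus convexity (cf.\ \cite{GM10}). The use of dyadic blocks comes from Bentley and Saxe \cite{BS80}. The lower bound combines the clause walk of \cite{KLLM22} with the rounds and extended assignments of \cite{KLL23}.

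\paragraph{Remainder of this paper.}
Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:upper} proves Theorem~\ref{thm:planner} and the quasi-polynomial bound of Theorem~\ref{thm:main}. Appendix~\ref{app:constant} proves the bound with exponent $O(K)$, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Proof Overview}\label{sec:overview}

Assume for now that the noisy pairs can be recognized. Call them, together with $\bot$, the \emph{exits}. Let $J$ be the number of exits and let $\mu_j$ be the optimal value at exit $j$. From any state the agent moves deterministically until it meets an exit, so
\[
V^*(s)=\max_j\,\bigl(D_j(s)+\mu_j\bigr),
\]
where $D_j(s)$ is the largest reward that can be collected on the way to exit $j$. We call any vector $D(s)$ satisfying this identity a \emph{profile} of $s$. The identity is stable: an error of $\eta$ in $\mu$ changes the right side by at most $\eta$. Our plan is to compute profiles exactly, using no information about $\mu$, and to insert estimates of $\mu$ only at the very end. In this way no estimate enters a linear system, and no error is amplified.

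\paragraph{Pruning Without Comparing.}
To compute a profile we expand paths level by level. This is efficient if we can cut any list of paths down to a short list that still contains a best one. We cannot tell which path is best, because that may depend on remote bits of $\mu$. Instead we maintain a family of guesses. A guess is a subspace $Z\subseteq\R^d$ with a conjectured restriction of $\theta$ to $Z$. It ranks any group of paths whose final feature vectors are congruent modulo $Z$, and we keep the winner of each group. A wrong guess only wastes a place in the list. So it is enough that every path belongs to some group whose guess is correct.

\paragraph{Halving the Dimension.}
Suppose we know the profiles of many states whose features span $r$ dimensions. Divide these states equally among the exits so that the sum of the corresponding profile entries is largest. Whatever $\mu$ is, at least one exit is optimal for \emph{all} the states assigned to it. Within that class, differences of values are known exactly.

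There are now two cases. If all classes have large dimension, then we guess the good class. This costs a factor of $J$ and removes many dimensions at once. If some class has small dimension, then we set it aside and repeat. Should this keep happening, all the states end up in a few flats of small dimension, and each flat can be handled separately. In both cases the dimension drops by a multiplicative factor.

\paragraph{Working Online.}
The main obstacle is that each profile costs a recursive call at the next level. If every pruning step asked for new profiles, then the time would be exponential in $H$. We therefore need a bound on the \emph{total} number of profiles requested at a level. Flats that cover the states seen so far need not contain any later state. We show that \emph{sums} of $O(\log d)$ such flats do contain all but quasi-polynomially many of them. This uses a second halving argument, and it is the source of the second logarithm in the exponent.

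\paragraph{Locating the Noise.}
Sampling cannot distinguish a Bernoulli reward with exponentially small mean from the constant $0$. Linear algebra does better. The outcomes of all noiseless pairs satisfy one common linear equation, so we can trust any outcome that is spanned by each of $K+1$ disjoint sets of earlier ones. Only $O(Kd)$ pairs ever fail this test, and we treat all of these as exits.

\section{Upper Bound Construction}\label{sec:upper}

The core of the proof is a statement that does not mention MDPs. Fix an integer $J\ge2$ and unknown vectors $\theta\in\R^d$ and $\mu\in\R^J$. An \emph{item} $x$ has a visible feature vector $\psi(x)\in\R^d$ and a hidden value $f(x)=\langle\theta,\psi(x)\rangle$. \emph{Opening} $x$ reveals a profile $D(x)\in\R^J$ with
\begin{equation}\label{eq:profile}
f(x)=\max_{j\in[J]}\,\bigl(D_j(x)+\mu_j\bigr).
\end{equation}

\begin{proposition}\label{prop:prune}
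There are $N=(Jd)^{O(\log^2d)}$ and a deterministic data structure with the following operation. Given a finite nonempty set $B$ of items and offsets $\gamma:B\to\R$, $\Prune(B,\gamma)$ returns a nonempty set $B'\subseteq B$, and
\begin{enumerate}
\item $\max_{x\in B'}\,(\gamma(x)+f(x))=\max_{x\in B}\,(\gamma(x)+f(x))$;
\item $|B'|\le N$, and the call takes time $|B|\cdot\poly(N)$, not counting openings;
\item over any sequence of calls, at most $N$ openings are made in total.
\end{enumerate}
Parts 2 and 3 hold even if the profiles violate \eqref{eq:profile}.
\end{proposition}

We prove this in Sections~\ref{sec:equations}--\ref{sec:tree} and apply it to MDPs in Section~\ref{sec:rl}. For a nonempty set $C$ of items and a subspace $Z\subseteq\R^d$, write
\[
\dir(C)=\operatorname{span}\{\psi(x)-\psi(y):x,y\in C\},\qquad
\dim_Z(C)=\dim(\dir(C)+Z)-\dim Z.
\]
Thus $\dim_Z(C)$ is the affine dimension of the features of $C$ modulo $Z$.

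\subsection{From profiles to linear equations}\label{sec:equations}

The \emph{slack} of an opened item $x$ at $j$ is $f(x)-D_j(x)-\mu_j\ge0$. We call $x$ \emph{tight at $j$} if this slack is zero. Every opened item is tight at some index, and
\begin{equation}\label{eq:difference}
\langle\theta,\psi(x)-\psi(y)\rangle=D_j(x)-D_j(y)\qquad\text{whenever $x$ and $y$ are both tight at $j$.}
\end{equation}

Let $X$ be a set of opened items, and let $n_1,\dots,n_J$ be nonnegative integers with sum $|X|$. A \emph{best partition} with these sizes is a partition $C_1,\dots,C_J$ of $X$ with $|C_j|=n_j$ that maximizes $\sum_j\sum_{x\in C_j}D_j(x)$. It can be found in polynomial time by maximum weight bipartite matching. The quantities $\sum_x f(x)$ and $\sum_j n_j\mu_j$ are the same for all partitions with these sizes. Hence a best partition also minimizes the total slack, although it is computed without knowing $\mu$.

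\begin{claim}\label{clm:exchange}
If all classes of a best partition are nonempty, then for some $j$ every item of $C_j$ is tight at $j$.
\end{claim}

\begin{proof}
Suppose that each $C_j$ contains an item $x_j$ that is not tight at $j$. Choose $\sigma(j)\ne j$ at which $x_j$ is tight. The map $\sigma:[J]\to[J]$ has a cycle. For each $j$ on the cycle, move $x_j$ to $C_{\sigma(j)}$. The class sizes are unchanged and the total slack strictly decreases, a contradiction.
\end{proof}

Applying the claim repeatedly gives the two cases described in the overview.

\begin{lemma}\label{lem:thick}
Let $t,\rho\ge1$ be integers, let $Z$ be a subspace, and let $X$ be a nonempty set of at most $2^t$ opened items. In time $\poly(|X|,J,d)$ one can find one of the following.
\begin{itemize}
\item A \emph{thick family}: sets $C_1,\dots,C_J\subseteq X$, each with $\dim_Z(C_j)\ge\rho$, such that for some unknown $j$ every item of $C_j$ is tight at $j$.
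\item A \emph{thin partition}: a partition of $X$ into at most $3Jt$ classes $C$, each with $\dim_Z(C)\le\rho-1$.
\end{itemize}
Only the assertion about tightness depends on \eqref{eq:profile}.
\end{lemma}

\begin{proof}
While $n\ge J$ items remain, compute a best partition of them with sizes as equal as possible. Every class has at least $\lfloor n/J\rfloor\ge n/(2J)$ items. If every class has $\dim_Z\ge\rho$, output the classes. They form a thick family by Claim~\ref{clm:exchange}. Otherwise set aside one class with $\dim_Z\le\rho-1$ and continue with the other items.

Each iteration multiplies $n$ by at most $1-1/(2J)$, so at most $2Jt+1$ classes are set aside. When fewer than $J$ items remain, make each of them a class of its own. The number of classes is at most $2Jt+J\le3Jt$.
\end{proof}

\subsection{Covering future items}

A thin partition describes only items that have already been opened. We now show how to combine its classes so that they capture later items. For a subspace $Z$ and nonempty sets $C_1,\dots,C_q$ of items, define the flat
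\[
F_Z(C_1,\dots,C_q)=\psi(y)+Z+\dir(C_1)+\dots+\dir(C_q),\qquad y\in C_q.
\]
It does not depend on the choice of $y$. Any set $X$ of items with features in this flat satisfies
\begin{equation}\label{eq:flat}
\dim_Z(X)\le\dim_Z(C_1)+\dots+\dim_Z(C_q).
\end{equation}

Let $m=2^t$. The \emph{dyadic intervals} of $[m]$ are $[m]$ itself and the intervals obtained from it by repeated halving. A \emph{block before $i$} is the left half of a dyadic interval whose right half contains $i$. There are at most $t$ blocks before $i$, and all of them lie in $[i-1]$. In the next lemma we identify the item $x_i$ with its index $i$.

\begin{lemma}\label{lem:future}
Let $x_1,\dots,x_m$ be items with $\dim_Z(\{x_1,\dots,x_m\})\le r_0$, where $r_0\ge1$, and put $L=\lfloor\log r_0\rfloor+2$. Suppose that each dyadic interval contained in $[m-1]$ is partitioned, in any way, into at most $p$ classes. If $t\ge1$ and $m=2^t\ge(2tp)^L$, then there are an index $i$ and classes $C_1,\dots,C_q$ of blocks before $i$, with $1\le q\le L$, such that
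\[
\psi(x_i)\in F_Z(C_1,\dots,C_q).
\]
\end{lemma}

\begin{proof}
We maintain a set $P\subseteq[m]$ and a list of classes. For every $i\in P$, each listed class will come from a block before $i$. Let $U$ be the sum of $Z$ and the spaces $\dir(C)$ of the listed classes, and let $\Delta=\dim_U(P)$. Initially $P=[m]$, the list is empty, and $\Delta\le r_0$.

Assume $|P|\ge2$. Then some dyadic interval has halves $I_0$ (left) and $I_1$ (right) that each contain at least $|P|/(2t)$ elements of $P$. To find it, start from $[m]$ and move to the heavier half whenever the lighter half has fewer than $|P|/(2t)$ elements of $P$. After $t$ such moves, a single index would account for more than $|P|/2\ge1$ elements of $P$, which is impossible.

Choose a class $C$ of $I_0$ with $|P\cap C|\ge|P|/(2tp)$. Note that $I_0$ is a block before every $i\in I_1$. One step of the process does the following.
\begin{enumerate}
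\item If $\Delta=0$, append $C$ to the list and stop. For $i\in P\cap I_1$ and $y\in P\cap C$ we have $\psi(x_i)\in\psi(y)+U$, which is the required containment.
\item If $\Delta>0$ and $\dim_U(P\cap C)\le\Delta/2$, replace $P$ by $P\cap C$.
\item Otherwise append $C$ to the list and replace $P$ by $P\cap I_1$. The space $\dir(P\cap C)$ lies in both $\dir(P)$ and $\dir(C)$. So the new value of $\Delta$ is at most
\[
\dim_{U+\dir(P\cap C)}(P)=\Delta-\dim_U(P\cap C)<\Delta/2,
\]
where $P$, $U$ and $\Delta$ refer to the values before the step.
\end{enumerate}
Every step that does not stop at least halves the integer $\Delta$. Since $r_0<2^{L-1}$, the process stops within $L$ steps, having listed at most $L$ classes. Before each of these steps we have $|P|\ge m/(2tp)^{L-1}\ge2$, as we assumed.
\end{proof}

\subsection{The pruning tree}\label{sec:tree}

The data structure is a tree that grows as items are sent into its root. Each node has a label $(Z,\zeta,r)$, where $Z$ is a subspace, $\zeta:Z\to\R$ is a linear function, and $r\ge0$ is an integer. We maintain the invariant
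\begin{equation}\label{eq:invariant}
\dim_Z(\text{all items sent to the node so far})\le r.
\end{equation}
A node is a \emph{leaf} if $r=0$. It is \emph{correct} if $\zeta(z)=\langle\theta,z\rangle$ for all $z\in Z$.

Let the root have $r=r_0\ge1$, and assume that the items sent to it satisfy \eqref{eq:invariant}. Put $L=\lfloor\log r_0\rfloor+2$. Let $t$ be the least positive integer with
\begin{equation}\label{eq:m}
m:=2^t\ge(6Jt^2)^L.
\end{equation}
Then $t=O(L\log(JL))$ and $m=(JL)^{O(L)}$. A node with $r\ge1$ uses the threshold $\rho=\lceil r/(2L)\rceil$. It begins in covering mode and may later switch, permanently, to guessing mode.

\paragraph{Covering Mode.}
The node keeps a sequence of opened items $x_1,x_2,\dots$, called \emph{pivots}, and a list of flats. Both are initially empty. Each listed flat has its own child, labeled $(Z,\zeta,\lfloor r/2\rfloor)$. An arriving item $x$ is handled as follows.
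\begin{enumerate}
\item If $\psi(x)$ lies in a listed flat, send $x$ to the child of the first such flat, and do nothing else.
\item Otherwise open $x$ and make it the next pivot $x_n$. For each dyadic interval with right endpoint $n$, apply Lemma~\ref{lem:thick} to its pivots with parameters $t,\rho,Z$. If a thick family is found, switch to guessing mode and handle $x$ there.
\item If only thin partitions are found, store them. List the flat $F_Z(\{x_n\})$. Also list every flat $F_Z(C_1,\dots,C_q)$ in which $1\le q\le L$ and the $C_i$ are classes of blocks before $n+1$. Then send $x$ to the child of $F_Z(\{x_n\})$.
\end{enumerate}
By \eqref{eq:flat}, the items in a listed flat have $\dim_Z$ at most $L(\rho-1)<r/2$. So these children satisfy \eqref{eq:invariant}.

\paragraph{Guessing Mode.}
Let $C_1,\dots,C_J$ be the thick family. The node creates one new child for each $j\in[J]$. It picks $\rho$ vectors $\psi(y)-\psi(y')$, with $y,y'\in C_j$, that are linearly independent modulo $Z$. Let $Z_j$ be the sum of $Z$ and their span. Extend $\zeta$ to a linear function $\zeta_j$ on $Z_j$ by giving each chosen vector the value $D_j(y)-D_j(y')$. The child has label $(Z_j,\zeta_j,r-\rho)$. From now on, every arriving item is sent to all $J$ of these children.

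The chosen vectors are differences of features of items sent to the node. Passing from $Z$ to $Z_j$ therefore lowers the left side of \eqref{eq:invariant} by exactly $\rho$. So these children also satisfy \eqref{eq:invariant}.

\begin{claim}\label{clm:correct}
Every item reaches at least one leaf. If the root is correct and \eqref{eq:profile} holds, then every item reaches a correct leaf.
\end{claim}

\begin{proof}
A node with $r\ge1$ passes each item to at least one child, and children have smaller $r$. This gives the first statement. Now consider a correct node. In covering mode its children have the same $Z$ and $\zeta$, so they are correct. In guessing mode there is a $j$ such that all of $C_j$ is tight at $j$. The $j$-th new child is then correct by \eqref{eq:difference}, and it receives the item.
\end{proof}

Next we bound the size of the tree, however many items are sent into it.

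\begin{lemma}\label{lem:size}
The number of nodes and the total number of openings are always at most $(JL)^{O(L^2)}$. This does not depend on \eqref{eq:profile}.
\end{lemma}

\begin{proof}
We first show that a node has fewer than $m$ pivots. Suppose that it is about to create the pivot $x_m$. It is then still in covering mode, so every dyadic interval inside $[m-1]$ has a stored partition into at most $p=3Jt$ classes. By \eqref{eq:invariant} and \eqref{eq:m}, Lemma~\ref{lem:future} applies. It gives an index $i\le m$ such that $\psi(x_i)$ lies in a flat that was listed when $x_{i-1}$ was created. Then $x_i$ would have been handled by step 1 and would not be a pivot, a contradiction.

The blocks before any index have at most $3Jt^2$ classes in total. So each pivot adds at most
\[
1+L(3Jt^2)^L\le 2^L(3Jt^2)^L\le m
\]
flats. Hence a node has at most $m^2$ children from covering mode and at most $J$ from guessing mode.

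Consider a path from the root. A covering edge multiplies $r$ by at most $1/2$, so the path has at most $L$ covering edges. A guessing edge multiplies $r$ by at most $1-1/(2L)$, so the path has at most $2L\ln r_0+1\le2L^2$ guessing edges. A node is determined by the sequence of edge types leading to it and the choice of a child at each edge. The number of nodes is therefore at most
\[
2^{3L^2+1}\cdot(m^2)^{L}\cdot J^{2L^2}=(JL)^{O(L^2)}.
\]
Each node makes fewer than $m$ openings.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prune}]
Use one tree for all calls, with root label $(\{0\},0,d)$. This root is correct and satisfies \eqref{eq:invariant}. To perform $\Prune(B,\gamma)$, send all items of $B$ into the root. At each leaf $(Z,\zeta,0)$ reached during this call, let $y$ be one of the items of $B$ that reached it. Among these items, keep one that maximizes
\[
\gamma(x)+\zeta(\psi(x)-\psi(y)).
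\]
This is well defined, because $\psi(x)-\psi(y)\in Z$ by \eqref{eq:invariant}. Return the set of kept items.

At a correct leaf the displayed quantity equals $\gamma(x)+f(x)-f(y)$. By Claim~\ref{clm:correct}, a maximizer of $\gamma+f$ over $B$ reaches a correct leaf. The item kept there is then also a maximizer, which proves part 1. The work per item is polynomial in $m$, $J$, $d$ and the number of nodes. So parts 2 and 3 follow from Lemma~\ref{lem:size} with $L=O(\log d)$.
\end{proof}

\subsection{Pruning algorithm to RL algorithm}\label{sec:rl}

We return to the setting of Theorem~\ref{thm:planner}. The first time the algorithm meets a pair $e=(s,a)$, it samples one outcome $(\hat r(e),\hat s(e))$ and stores it. It then declares $e$, once and for all, to be either \emph{trusted} or an \emph{exit}.

\begin{lemma}\label{lem:trust}
The declarations can be made in polynomial time each, so that at most $(K+1)(d+1)$ pairs ever become exits and every trusted pair satisfies
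\begin{equation}\label{eq:trust}
Q^*(e)=\hat r(e)+V^*(\hat s(e)).
\end{equation}
\end{lemma}

\begin{proof}
In case (b), let the exits be the noisy pairs. In case (a), put
\[
z(e)=\bigl(\psi(e)-\psi(\hat s(e)),\ \hat r(e)\bigr)\in\R^{d+1}.
\]
Equation \eqref{eq:trust} says that $z(e)$ is orthogonal to $(\theta,-1)$. This is true of every pair that is not noisy.

Keep $K+1$ bins of vectors, initially empty. Trust $e$ if $z(e)$ lies in the span of every bin. Otherwise make $e$ an exit, and add $z(e)$ to one bin that does not span it. A bin receives at most $d+1$ vectors, which bounds the number of exits. Each pair contributes to at most one bin, so some bin contains no vector of a noisy pair. The span of that bin is orthogonal to $(\theta,-1)$, and it contains $z(e)$ whenever $e$ is trusted.
\end{proof}

A trusted pair may in fact be noisy. This does no harm, since we use only \eqref{eq:trust}. We may also assume that $Q^*$ is linear on the trusted pairs. Indeed, if only $V^*$ is linear, then by \eqref{eq:trust} we can use the $d+1$ features $(\hat r(e),\psi(\hat s(e)))$.

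Let $J=(K+1)(d+1)+1$. Regard $\bot$ as exit $1$, with $\mu_1=0$. Number the other exits $e_2,e_3,\dots$ in order of discovery and put $\mu_j=Q^*(e_j)$. For an index that is never used, put $\mu_j=0$. Each run of the algorithm thus determines a vector $\mu\in[0,H]^J$, which appears only in the analysis.

\paragraph{Computing Profiles.}
For each level $\ell$ we keep one copy of the data structure of Proposition~\ref{prop:prune}. Its items are the trusted pairs of level $\ell$, and $f=Q^*$. These copies persist throughout the run. We define $\Solve(\bot)=(0,-H,\dots,-H)\in\R^J$.

For $s\in\Scal_h$, the procedure $\Solve(s)$ starts with $D=(-H,\dots,-H)$ and $W=\{(s,0)\}$. An element of $W$ is a state together with the reward collected on the way to it. For $\ell=h,h+1,\dots$, until $W$ is empty, it does the following.
\begin{enumerate}
\item Set $B=\emptyset$. For each $(s',\gamma)\in W$ and each action $a$, consider $e=(s',a)$. If $e$ is exit $j$, set $D_j\leftarrow\max(D_j,\gamma)$. Otherwise put $e$ in $B$ with offset $\gamma(e)=\gamma$, keeping the larger offset if $e$ is already there.
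\item Compute $B'=\Prune(B,\gamma)$ using the copy for level $\ell$, or let $B'=\emptyset$ if $B=\emptyset$. Whenever the data structure opens a pair $e$, call $\Solve(\hat s(e))$, add $\hat r(e)$ to every coordinate, and supply the result as the profile.
\item Set $W=\{(\hat s(e),\gamma(e)+\hat r(e)):e\in B'\}$. Remove each element of the form $(\bot,\gamma)$ from $W$, and set $D_1\leftarrow\max(D_1,\gamma)$.
\end{enumerate}
Finally it returns $D$. An opening at level $\ell$ uses only the copies for later levels. So the recursion terminates, and no copy is called while one of its own operations is in progress. We say that exit $j$ is \emph{reached} if $D_j\ge0$ in the output.

\begin{lemma}\label{lem:solve}
Every output $D$ of $\Solve(s)$ satisfies
\[
V^*(s)=\max_{j\in[J]}\,(D_j+\mu_j)=\max_{j\ \mathrm{reached}}(D_j+\mu_j).
\]
\end{lemma}

\begin{proof}
The statement holds for $\bot$. We use downward induction on the level $h$ of $s$. By the induction hypothesis and \eqref{eq:trust}, every profile ever supplied to a copy of level $\ell\ge h$ satisfies \eqref{eq:profile}. We claim that before and after each iteration,
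\[
V^*(s)=\max\Bigl\{\max_j\,(D_j+\mu_j),\ \max_{(s',\gamma)\in W}\bigl(\gamma+V^*(s')\bigr)\Bigr\}.
\]
This holds initially, since $-H+\mu_j\le0\le V^*(s)$. Step 1 replaces each term $\gamma+V^*(s')$ by the terms $\gamma+Q^*(s',a)$, whose maximum is the same, and moves those belonging to exits into $D$. Step 2 preserves the maximum of the other terms, by Proposition~\ref{prop:prune}. Step 3 rewrites the surviving terms using \eqref{eq:trust}.

At the end $W$ is empty, which gives the first equality. Since $\Prune$ never returns an empty set, some exit is reached. A reached exit has $D_j+\mu_j\ge0$, and all other indices have $D_j+\mu_j\le0$. This gives the second equality.
\end{proof}

\paragraph{Estimating the Exits.}
Only now do we take repeated samples. Put $\hat\mu_1=0$ and $n=\lceil H^4\eps^{-2}\ln(2J/\delta)\rceil$. The procedure $\Value(s)$ computes $D=\Solve(s)$ and returns the maximum of $D_j+\hat\mu_j$ over the reached exits. When $\hat\mu_j$ is needed for the first time, we draw $n$ fresh outcomes $(r_i,s_i)$ of $e_j$ and store
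\[
\hat\mu_j=\frac1n\sum_{i=1}^n\bigl(r_i+\Value(s_i)\bigr).
\]
All exits reached from $s_i$, other than $\bot$, lie at later levels than $e_j$. So this recursion also terminates.

\begin{proof}[Proof of Theorem~\ref{thm:planner}]
On a query $e$, return $\hat\mu_j$ if $e$ is exit $j$, and return $\hat r(e)+\Value(\hat s(e))$ if $e$ is trusted.

Condition on the history up to the moment when the $n$ outcomes of an exit $e_j$ are drawn. The variables $r_i+V^*(s_i)$ are independent, lie in $[0,H]$, and have mean $\mu_j$. By Hoeffding's inequality, their average is within $\eps/H$ of $\mu_j$ except with probability $\delta/J$. At most $J$ exits are ever estimated. So with probability at least $1-\delta$, all of these averages are that accurate.

On this event, we claim that $\hat\mu_j$ for exits of level $h$ and $\Value(s)$ for $s\in\Scal_h$ have error at most $(H-h)\eps/H$. We use downward induction on $h$, noting that $\Value(\bot)=0$ is exact. The error of $\hat\mu_j$ is at most $\eps/H$ plus the error of $\Value$ at level $h+1$. By Lemma~\ref{lem:solve}, the error of $\Value(s)$ is at most the largest error at a reached exit, and each such exit is $\bot$ or has level at least $h$. This proves the claim. Together with \eqref{eq:trust}, it shows that all answers are within $\eps$.

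For the running time, a query makes at most one call to $\Solve$ directly. Over the whole run, estimation makes at most $Jn$ further calls, and openings make at most $HN$. Apart from its nested calls, a call to $\Solve$ runs at most $H$ iterations on at most $kN$ pairs each. So a query takes time $\poly(k,H,n,J,N)$. Since $J=O(Kd)$, we have $N=(Kd)^{O(\log^2d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} with exponent $O(\log^2d)$]
Apply Theorem~\ref{thm:planner}(a) with $\eps=1/(20H)$ and $\delta=1/20$. Starting from $s_0$, repeatedly take the action with the largest estimate. This makes at most $kH$ queries. With probability at least $19/20$, every chosen action satisfies $V^*(s)-Q^*(s,a)\le2\eps$. Transitions are deterministic, so the expected reward of the resulting path is $V^*(s_0)$ minus the sum of these differences. It is therefore at least $V^*(s_0)-1/10$.
\end{proof}

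\begin{thebibliography}{WSKS24}\small

\bibitem[BS80]{BS80} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms}, 1980.

\bibitem[DHM+14]{DHM14} H.~Dell, T.~Husfeldt, D.~Marx, N.~Taslaman, and M.~Wahl\'en. Exponential time complexity of the permanent and the Tutte polynomial. \emph{ACM Transactions on Algorithms}, 2014.

\bibitem[DKL+21]{DKL21} S.~S. Du, S.~M. Kakade, J.~D. Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.

\bibitem[DKWY20]{DKWY20} S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.

\bibitem[DLMW20]{DLMW20} S.~S. Du, J.~D. Lee, G.~Mahajan, and R.~Wang. Agnostic $Q$-learning with function approximation in deterministic systems: Tight bounds on approximation error and sample complexity. arXiv:2002.07125, 2020.

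\bibitem[DLWZ19]{DLWZ19} S.~S. Du, Y.~Luo, R.~Wang, and H.~Zhang. Provably efficient $Q$-learning with function approximation via distribution shift error checking oracle. \emph{NeurIPS}, 2019.

\bibitem[GM10]{GM10} S.~Gaubert and F.~Meunier. Carath\'eodory, Helly and the others in the max-plus world. \emph{Discrete \& Computational Geometry}, 2010.

\bibitem[JYWJ20]{JYWJ20} C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.

\bibitem[KLLM22]{KLLM22} D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan. Computational-statistical gaps in reinforcement learning. \emph{COLT}, 2022. arXiv:2202.05444.

\bibitem[KLL+23]{KLL23} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan, C.~Szepesv\'ari, and G.~Weisz. Exponential hardness of reinforcement learning with linear function approximation. \emph{COLT}, 2023. arXiv:2302.12940.

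\bibitem[KZW26]{KZW26} Y.~Ke, Z.~Zhang, and R.~Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.

\bibitem[LBC26]{LBC26} \emph{Computationally efficient reinforcement learning under linear Bellman completeness}. Preprint, arXiv:2612.08768, 2026.

\bibitem[LS93]{LS93} L.~Lov\'asz and M.~Saks. Communication complexity and combinatorial lattice theory. \emph{Journal of Computer and System Sciences}, 1993.

\bibitem[LSSS21]{LSSS21} T.~Lykouris, M.~Simchowitz, A.~Slivkins, and W.~Sun. Corruption-robust exploration in episodic reinforcement learning. \emph{COLT}, 2021.

\bibitem[MRO26]{MRO26} Z.~Mhammedi, A.~Rakhlin, and N.~Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.

\bibitem[NW95]{NW95} N.~Nisan and A.~Wigderson. On rank vs.\ communication complexity. \emph{Combinatorica}, 1995.

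\bibitem[WAJ+21]{WAJ21} G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang, and C.~Szepesv\'ari. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. \emph{COLT}, 2021.

\bibitem[WAS21]{WAS21} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.

\bibitem[WSG22]{WSG22} G.~Weisz, C.~Szepesv\'ari, and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.

\bibitem[WSKS24]{WSKS24} R.~Wu, A.~Sekhari, A.~Krishnamurthy, and W.~Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. arXiv:2406.11810, 2024.

\bibitem[WV17]{WV17} Z.~Wen and B.~Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. \emph{Mathematics of Operations Research}, 2017.

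\bibitem[Yan91]{Yan91} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 1991.

\end{thebibliography}

\appendix

\section{Polynomial Time for a Constant Number of Noisy Rewards}\label{app:constant}

Here we prove Theorem~\ref{thm:main} with exponent $O(K)$. When there are few exits, one large guess removes all but $J-1$ dimensions.

\begin{proposition}\label{prop:small}
Proposition~\ref{prop:prune} also holds with $N=(Jd)^{O(J)}$.
\end{proposition}

\begin{proof}
Keep a set $X$ of opened items with affinely independent features, initially empty. When an item arrives whose feature vector is outside their affine hull, open it and add it to $X$. This happens at most $d+1$ times.

Each time $X$ grows, start a new family of trees, with one tree for each vector $(n_1,\dots,n_J)$ of nonnegative integers with sum $|X|$. There are at most $(d+2)^J$ such vectors. For each of them, compute a best partition $C_1,\dots,C_J$ of $X$. Give the root the label $(Z,\zeta,J-1)$, where $Z$ is the sum of the spaces $\dir(C_j)$ over the nonempty classes, and
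\[
\zeta(\psi(y)-\psi(y'))=D_j(y)-D_j(y')\qquad\text{for }y,y'\in C_j.
\]
By affine independence, this defines a linear function on $Z$.

After updating $X$ if necessary, send each arriving item into all trees of the newest family. The features of these items lie in the affine hull of $X$. Modulo $Z$, the features of $X$ take at most $J$ values. So \eqref{eq:invariant} holds at each root.

Assigning each item of $X$ to an index where it is tight gives a partition with total slack zero. The best partition with the same sizes then also has total slack zero, and its root is correct by \eqref{eq:difference}. By Claim~\ref{clm:correct}, every item reaches a correct leaf, and we can prune at the leaves as before. Lemma~\ref{lem:size} applies to each tree with $L=O(\log J)$. The total number of nodes and openings is at most $(d+1)(d+2)^J\cdot J^{O(\log^2J)}=(Jd)^{O(J)}$.
\end{proof}

Lemma~\ref{lem:trust} may produce about $Kd$ exits, which is too many for this bound. We fix this by guessing which of them are noisy.

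\begin{proof}[Proof of Theorem~\ref{thm:main} with exponent $O(K)$]
Call a pair a \emph{suspect} if it fails the test with the bins in Lemma~\ref{lem:trust}. Within a run, number the suspects in order of appearance. For each set $G\subseteq[(K+1)(d+1)]$ with $|G|\le K$, run the algorithm of Section~\ref{sec:rl} from scratch with $\eps=1/(20H)$, $\delta=1/20$, $J=K+1$ and the data structure of Proposition~\ref{prop:small}. Suspects enter the bins as before, but only those whose numbers are in $G$ become exits. All other pairs are trusted.

There are $(Kd)^{O(K)}$ runs. The time bounds do not depend on \eqref{eq:profile}, so each run outputs a path in time $\poly(k,H)(Kd)^{O(K)}$. Let all runs use the same samples: the $i$-th sample of a given pair is drawn once and then reused.

Consider an ideal run on these samples that makes a suspect an exit exactly when it is noisy. It has at most $K$ exits besides $\bot$, and all its trusted pairs satisfy \eqref{eq:trust}. By the analysis in Section~\ref{sec:rl}, its path has value at least $V^*(s_0)-1/10$ with probability at least $19/20$. The ideal run coincides with the actual run whose $G$ is the set of numbers of its exits.

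Finally, estimate the value of every output path to within $1/100$, with total failure probability $1/20$. This takes $O(H^2K\log(Kd))$ fresh rollouts per path. Return the path with the largest estimate. With probability at least $9/10$, it loses at most $1/10+2/100<1/8$.
\end{proof}

\section{Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Let $\varphi$ be a 3-CNF formula with $v$ variables and $O(v)$ clauses, where $v$ is large. Suppose for now that it has a satisfying assignment $w^*\in\{-1,1\}^v$.

In \cite{KLL23} the final reward depends on the whole history. Here the part that depends on the history is paid along the way as deterministic reward. The last level then needs only one state for each assignment. Let $\dist$ denote Hamming distance, and let
\[
g(x)=\Bigl(1-\frac{x}{3v}\Bigr)^2,\qquad 0\le x\le3v.
\]
This function is decreasing. We have $|g'|\ge4/(9v)$ on $[0,v]$, while $|g'|\le2/(9v)$ and $g\le1/9$ on $[2v,3v]$.

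\paragraph{State Action Transition.}
There are $v$ rounds, indexed by $i=1,\dots,v$. The first starts from the all-ones assignment. Each round has two stages.
\begin{enumerate}
\item Stage I has states $(i,\ell,w)$, with $0\le\ell<2v$ and $w$ an assignment. If $w$ satisfies $\varphi$, then the state is \emph{winning} and all actions lead to $\bot$. Otherwise the three actions flip the three variables of the first clause violated by $w$, and $\ell$ increases by one. Stage II begins when $\ell$ reaches $2v$.
\item Stage II has states $(i,w,u)$, where $u$ is a string of fewer than $v$ signs, initially empty. The first action appends $1$ to $u$, and the other two append $-1$. When $u$ reaches length $v$, the next state is $(i+1,0,u)$.
\end{enumerate}
The states $(v+1,0,w)$ are called \emph{final}. They form the last level, and all their actions lead to $\bot$. Thus $H=3v^2+1$.

\paragraph{Rewards.}
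Let $\ext(u)$ be the assignment that begins with $u$ and agrees with $w^*$ afterwards. Define
\begin{align*}
\Phi(i,\ell,w)&=2^{-i}\bigl(1+g(\ell+\dist(w,w^*))\bigr),\\
\Phi(i,w,u)&=2^{-i}g\bigl(2v+\dist(w,\ext(u))\bigr)+2^{-i-1}\bigl(1+g(\dist(\ext(u),w^*))\bigr).
\end{align*}
Every action at a winning state $s$ pays $\Phi(s)\le1$ deterministically. The action that completes $u$ in round $i$ pays $2^{-i}g(2v+\dist(w,u))$, which does not depend on $w^*$. Every action at a final state $s$ pays a Bernoulli reward with mean $\Phi(s)\in(0,2^{-v}]$. All other rewards are zero. So there are $K=3\cdot2^v$ noisy pairs.

\begin{lemma}
We have $V^*=\Phi$. Moreover, $V^*$ and $Q^*$ are linear in $d=O(v^2)$ features that can be computed from $\varphi$ in polynomial time.
\end{lemma}

\begin{proof}
We check the Bellman equations. They hold at winning and final states by definition. The two formulas for $\Phi$ match at the stage boundaries. For the empty string $u$ we have $\Phi(i,w,u)=\Phi(i,2v,w)$. For $u$ of length $v$, $\Phi(i,w,u)$ equals the reward for completing $u$ plus $\Phi(i+1,0,u)$.

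In Stage I, a flip either preserves $\ell+\dist(w,w^*)$ or raises it by two. Since $w^*$ satisfies the violated clause, some flip preserves it. So the best action preserves $\Phi$.

In Stage II, appending the next sign of $w^*$ preserves $\ext(u)$, and hence $\Phi$. Appending the other sign raises the first term of $\Phi$ by at most $2^{-i}\cdot2/(9v)$. It lowers the second term by at least $2^{-i-1}\cdot4/(9v)$, which is the same amount. So again the best action preserves $\Phi$, and $V^*=\Phi$.

All distances above are affine functions of $w^*$. Hence $\Phi$, the mean rewards and $Q^*$ are polynomials of degree at most two in $w^*$, with coefficients computable from $\varphi$, the state and the action. Let $\theta$ list the monomials of degree at most two in $w^*$, and let $\psi$ list the coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $0<c<\min(c_0,1)$, and suppose that an RL algorithm succeeds in time $T=K^c\poly(d,H)=2^{cv}\poly(v)$. Given $\varphi$, run it for at most $T$ steps on a simulator that answers $0$ to all reward queries at final states. If the algorithm queries a winning state, or outputs a path that visits one, stop and answer YES. Otherwise answer NO. All other queries can be answered exactly, in polynomial time and without $w^*$. An unsatisfiable formula has no winning states, so in that case the answer is always NO.

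Suppose that $\varphi$ is satisfiable. Then $V^*(s_0)\ge1/2$. A path that avoids the winning states has value at most $\sum_{i\ge1}2^{-i}/9+2^{-v}<3/8$. So with the true oracle, the algorithm outputs a path through a winning state with probability at least $9/10$. Until a winning state is queried, the true run and the simulated run differ only if some final reward equals $1$. This has probability at most $T2^{-v}=o(1)$. Hence we answer YES with probability at least $2/3$. The total time is $2^{cv}\poly(v)$, which contradicts rETH.
\end{proof}

Since $d,H=O(v^2)$, these instances also need time $2^{\Omega(\sqrt H)}$ with $d=O(H)$, a regime left open in \cite{KLL23}.

Lastly, all noisy rewards can be given the same distribution. We have
\[
9v^2\bigl(1+g(\dist(w,w^*))\bigr)=9v^2+\Bigl(2v+\sum_{j=1}^v\mathbf 1[w_j=w_j^*]\Bigr)^2.
\]
Expanding the right side writes it as a sum of $18v^2$ polynomials in $w^*$, each of degree at most two and with values in $\{0,1\}$. Replace each final state by a path with one step for each polynomial. Let that step pay a Bernoulli reward whose mean is the value of the polynomial times $\eta=2^{-v-1}/(9v^2)$. The value functions remain quadratic in $w^*$, and every noisy reward is now Bernoulli with mean $\eta$. There are $2^v\poly(v)$ noisy pairs, now at unknown locations, and the same reduction applies.

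\end{document}
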